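# Learning Sparse and Dense Epidemic Networks by Hitting Sets: Polynomial-Time Sample Bounds and Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum hitting sets recover a network from infection times without a parametric model of contagion, but they are NP-hard to compute. We ask how many cascades a polynomial-time estimator needs. The graph has $n$ nodes and in-degree at most $d$. Nodes are seeded independently with probability $q=\lambda/d$, where $\lambda$ is fixed and $d,q$ are known. We assume only that every later infection comes from a parent infected one step earlier, and that a seeded parent causes infection with probability at least $p$. Minimum hitting sets then need $O(d\log n/p)$ cascades. We achieve this in polynomial time when $\lambda<1$. When $\lambda\ge1$, we achieve $\tilde O(\min(d,\sqrt n)^k/p)$, where the odd integer $k$ is determined by $\lambda$ through the sifting limits of Selberg's model sieve problem. It equals 3 for $1\le\lambda<2$, and then steps through $5,7,\dots$. We prove lower bounds that match up to logarithmic factors, for low-degree tests and for statistical query estimators. They match when $\lambda>1$ is not a sifting limit, $p$ is below a constant depending on $\lambda$, and $n^{\Omega(1)}\le d\le n/\log^2n$.**

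***Index Terms*—epidemic cascades, hitting set, sample complexity, sieve, semidefinite programming**

## I. Introduction

Most guarantees for learning a network from epidemic cascades assume that each edge transmits independently with a fixed probability [2]–[4]. In practice, transmissibility can change between outbreaks and can be correlated with where an outbreak starts. In social contagion it can even fall under repeated exposure [5].

Li, Shen and Chen [1], following Yang, Draper and Nowak [6], studied an estimator that does not depend on such details. Whenever node $j$ is infected, record the set of nodes infected one step earlier. The parents of $j$ meet every recorded set, and with enough data they form the unique *minimum* hitting set. The aim of [1] was to keep this estimator's sample complexity in polynomial time, particularly on dense graphs, by using a *minimal* hitting set instead. That substitution can require exponentially many cascades (Section III-A), so the question remains: how many cascades does such model-free recovery cost in polynomial time?

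The answer depends on the *load* $\lambda=dq$, the expected number of seeds among $d$ parents. We treat $\lambda$ as a constant and assume that seeds are independent and that $d,q$ are known. The table shows our bounds, omitting logarithms and a common factor $1/p$, where $p$ is the lower bound on the transmission probability.

| Load | Minimum hitting set | Polynomial time, $d\le\sqrt n$ | Polynomial time, $d\ge\sqrt n$ |
|---|---|---|---|
| $\lambda<1$ | $d$ | $d$ | $d$ |
| $1<\lambda<2$ | $d$ | $d^3$ | $n^{3/2}$ |
| $2<\lambda<v_5$ | $d$ | $d^5$ | $n^{5/2}$ |
| $v_{k-2}<\lambda<v_k$, $k\ge3$ odd | $d$ | $d^k$ | $n^{k/2}$ |

Here $v_1=1$, $v_3=2$, $v_5\approx3.117,\dots$ are the sifting limits of Selberg's model problem [7], [8]. Our results are as follows.

(1) Below load 1, a parameter-free linear program attains the sample bound of the minimum hitting set (Theorem 2).

(2) At every larger fixed load, a polynomial-time estimator attains the tabulated bound for every $d<n$. It allows the contagion mechanism to be chosen adaptively by an adversary, and it does not need to know $p$ (Theorem 3).

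(3) The exponents and the locations of the jumps are optimal for low-degree tests and for statistical query estimators, provided $p$ is small and $n^{\Omega(1)}\le d\le n/\log^2n$ (Theorems 4 and 5). The statistical query bound survives an allowed edit distance of $d/2$.

The lower bounds in (3) are unconditional for those two classes of algorithms. They are evidence, and not a proof, of hardness for all polynomial-time algorithms.

Section II gives the model, Section III the estimators and Section IV the low-degree bound. Section V compares the guarantees with earlier ones, and Section VI treats edit distance. Sections VII and VIII cover related work and open questions.

## II. Preliminaries

### A. System Model

*1) Epidemic Model:* The directed graph $G=(V,E)$ has $n$ nodes and in-degree at most $d<n$. In cascade $u$, each node joins the seed set $X_u$ with probability $q=\lambda/d\le1/2$, independently of the other nodes and of earlier cascades. Seeds are infected at time 0. The mechanism of spread is *admissible* if it satisfies two conditions.

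- **(C)** A node infected at time $t\ge1$ has a parent infected at time $t-1$.
- **(T)** Given the earlier cascades and $X_u$, a non-seed with a parent in $X_u$ is infected at time 1 with probability at least $p$.

The SIR model of [1], [2] is admissible with $p=p_{\min}$. It remains admissible if its edge probabilities vary in $[p,1]$ as arbitrary functions of the history and the seeds.

*2) Observation Model:* We observe all infection times $t_i^u$ in $m$ cascades. Fix a node $j$, let $P$ be its parent set, and put $U=V\setminus\{j\}$. Each cascade with $1\le t_j^u<\infty$ yields an *observed set*
$$S^u=\{i:t_i^u=t_j^u-1\}.$$
By (C), $P$ meets every observed set.

For the analysis, we mark some cascades using extra randomness. Suppose $j\notin X_u$ and $X_u\cap P\neq\emptyset$, and let $\pi_u\ge p$ be the conditional probability in (T). Mark the cascade with probability $p/\pi_u$ if $t_j^u=1$, and leave it unmarked otherwise. For every other seed set, mark it with probability $p$.

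Given the past and $X_u$, the marking probability is exactly $p$. Hence seed sets and marks are i.i.d., independent of each other, and independent of earlier cascades. Call a cascade *regular* if it is marked and $j\notin X_u$. A regular cascade with $X_u\cap P\ne\emptyset$ yields the observed set $S^u=X_u$.

### B. Graph Estimation

An estimator *recovers* $G$ if it outputs every parent set exactly. The *edit distance* between two graphs is the size of the symmetric difference of their edge sets.

Throughout, $0<\delta\le1/2$ and
$$d_*=\min(d,\sqrt n).$$
The positive constants $c,C$ and all implied constants depend only on $\lambda$, and may change between occurrences. We write $e_\ell$ for the elementary symmetric polynomial of degree $\ell$, $\circ$ for the coordinatewise product, and $|W|_a=(\mathbb E|W|^a)^{1/a}$ for moments of a random variable. Matrix norms are operator norms.

### C. Sifting Limits

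Let $Z_\lambda$ be Poisson with mean $\lambda$. Let $\mathcal Q_k$ be the cone of polynomials of degree at most $k$ that are nonnegative on $\{1,2,\dots\}$. Define
$$v_k=\sup\{\lambda:\ \mathbb E\,Q(Z_\lambda)<0\text{ for some }Q\in\mathcal Q_k\}.$$
Such a $Q$ proves that any count with the same first $k$ moments as $Z_\lambda$ is sometimes zero. This is Selberg's model problem [7], [8]. We prove the facts that we need.

**Lemma 1.**

(a) If $\lambda<v_k$, some $Q\in\mathcal Q_k$ has $\mathbb EQ(Z_\lambda)<0$. If $\lambda>v_k$, every nonzero $Q\in\mathcal Q_k$ has $\mathbb EQ(Z_\lambda)>0$.

(b) $v_{k+1}=v_k$ for odd $k$.

(c) $v_1=1$, $v_3=2$, and $v_1<v_3<v_5<\cdots$ are finite and tend to infinity.

*Proof.* (a) For $Q\in\mathcal Q_k$, put $Q^a(s)=\mathbb EQ(s+Z_a)$. Then $Q^a\in\mathcal Q_k$ and $\mathbb EQ^a(Z_{\lambda-a})=\mathbb EQ(Z_\lambda)$. So the set defining $v_k$ is closed downward, which gives the first claim.

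If $Q\ne0$ and $a>0$, the polynomial $Q^a$ is positive on the positive integers. Thus $Q^a-b\in\mathcal Q_k$ for some $b>0$. Choosing $a$ with $\lambda-a>v_k$ gives $\mathbb EQ(Z_\lambda)\ge b$.

(b) The cone $\mathcal Q_{k+1}$ is closed and pointed. If it contains a polynomial of negative mean, it therefore contains an extreme one, $Q$. Let $W$ be the product of $s-a$ over the distinct positive integer roots $a$ of $Q$. If $\deg W<\deg Q$, then $Q\pm bW$ lies in the cone for small $b$, contradicting extremality. So $Q$ is a positive multiple of $W$. Negative mean forces $Q(0)<0$, so $\deg Q$ is odd.

(c) The polynomial $s-1$ has mean $\lambda-1$, and at $\lambda=1$ every linear $Q$ has mean $Q(1)$. The polynomial $(s-1)(s-3)(s-4)$ has mean $(\lambda-2)(\lambda^2-3\lambda+6)$, and at $\lambda=2$ every cubic has mean $\frac23Q(1)+\frac13Q(4)$. This gives $v_1$ and $v_3$.

The $(k+1)$st difference of $Q\in\mathcal Q_k$ vanishes, so
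$$e^\lambda\,\mathbb EQ(Z_\lambda)=\sum_{s\ge1}\Big(\frac{\lambda^s}{s!}-(-1)^s\binom{k+1}s\Big)Q(s).$$
This is nonnegative for $\lambda\ge k+1$, so $v_k$ is finite. For odd $k$, the polynomial $-\sum_{\ell\le k}(-1)^\ell\binom s\ell$ lies in $\mathcal Q_k$. Its mean tends to $-e^{-\lambda}$ as $k\to\infty$, so $v_k\to\infty$.

Finally, at $\lambda=v_k$ compactness gives a nonzero $Q\in\mathcal Q_k$ of nonpositive mean. Since $\mathbb E[Z_\lambda Q(Z_\lambda)]>0$, the polynomial $(s-a)^2Q(s)$ has negative mean for large $a$. By continuity in $\lambda$, $v_{k+2}>v_k$. ∎

From now on, **$k$ is the least integer with $\lambda<v_k$.** It is odd.

## III. Single Graph Estimator

### A. Minimum and Minimal Hitting Set based Approaches

**Theorem 1.** *For every admissible mechanism, minimum hitting sets recover $G$ with probability at least $1-\delta$ when $m\ge Cd\log(n/\delta)/p$. If $p\le1/2$, any estimator that succeeds with probability $1/2$ on all admissible instances needs $m\ge\big(\log\binom{n-1}d-\log4\big)/(4p)$.*

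*Proof.* (i) Let $H\ne P$ satisfy $|H|\le|P|$, and put $a=|P\setminus H|\ge1$. There are at most $n^{2a}$ such sets for each $a$. A regular cascade that avoids $H$ and meets $P\setminus H$ rules out $H$. It occurs with probability at least
$$p(1-q)^{d+1}\big(1-(1-q)^a\big)\ge cap/d.$$
The total failure probability is therefore at most $n\sum_{a\ge1}n^{2a}e^{-capm/d}\le\delta$.

(ii) Take a star directed into $j$, with a uniformly random $d$-set $P$ of parents. Infect a non-seed $j$ with probability exactly $p$ whenever a parent is seeded. Compare this with the law that infects a non-seed $j$ with probability $p$ regardless of the other seeds. The relative entropy per cascade is at most $-\log(1-p)\le2p$, and Fano's inequality gives the bound. ∎

Minimal hitting sets do not share this guarantee. The rule in [1] scans the union of the observed sets in increasing order and deletes each dispensable node. On the graph with the single edge $1\to n$, it keeps node 1 only if some observed set equals $\{1\}$. This has probability at most $m(1-q)^{n-2}$, so for constant $q$ the rule needs exponentially many cascades. The gap in the $O(\log n)$ argument of [1] is that a successful transmission does not force the transmitting parent into the hitting set.

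### B. Fractional Hitting Set based Approach

Given a batch of cascades and a set $B\subseteq U$, the procedure **Finish**$(B)$ has two steps.

1. Minimize $\sum_{i\in U\setminus B}x_i$ over $x\ge0$, subject to $\sum_{i\in S}x_i\ge1$ for each observed set $S$ disjoint from $B$.
2. Return a minimal hitting set of all the batch's observed sets that is contained in $B\cup\operatorname{supp}(x)$.

**Lemma 2.** *Fix $\lambda_0<1$. Suppose that $B$ is determined before the batch, $|B|=O(d)$, and $R=P\setminus B$ satisfies $q|R|\le\lambda_0$. With $O_{\lambda_0}(d\log(n/\delta)/p)$ cascades, Finish$(B)$ returns $P$ with probability at least $1-\delta/(2n)$.*

*Proof.* Let the batch have $m'$ cascades. For $i\in R$, let $\mathcal S_i$ list the regular seed sets that meet $B\cup R$ exactly in $\{i\}$. These are observed sets, and
$$M:=\mathbb E|\mathcal S_i|=m'pq(1-q)^{|B|+|R|}\ge cm'p/d.$$
A node outside $B\cup R$ lies in at most $\lambda_0M$ of all these sets in expectation. By Chernoff bounds, with the required probability every $\mathcal S_i$ has at least $(2+\lambda_0)M/3$ members, and every outside node lies in at most $(1+2\lambda_0)M/3$ of the sets.

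Average the constraints over $\mathcal S_i$ and sum over $i\in R$. Every feasible $x$ satisfies
$$|R|\le\sum_{i\in R}x_i+\frac{1+2\lambda_0}{2+\lambda_0}\sum_{i\notin R}x_i.$$
The vector $\mathbf 1_R$ is feasible by (C), so every optimum vanishes outside $R$. The sets in $\mathcal S_i$ then force $x_i\ge1$ on $R$. Hence $\mathbf 1_R$ is the unique optimum.

The same count shows that, with the required probability, each $i\in P$ is the only member of $B\cup R$ in some observed set. Then $P$ is the only minimal hitting set inside $B\cup R$. ∎

Taking $B=\emptyset$ and $\lambda_0=\lambda$ gives the first row of the table.

**Theorem 2.** *Let $\lambda<1$. For every admissible mechanism, Finish$(\emptyset)$ recovers $G$ with probability at least $1-\delta$ when $m\ge Cd\log(n/\delta)/p$.*

### C. Sieve based Approach

**Theorem 3.** *Let $\lambda\ge1$. There is an estimator, given $d$ and $q$ and running in time $\mathrm{poly}(m)\,n^{O(k)}$, that recovers $G$ with probability at least $1-\delta$ under every admissible mechanism, provided*
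$$m\ge C\,\frac{\min(d,\sqrt n)^k}{p}\,\log^C(n/\delta).$$

Here $k\ge3$. We may assume that $d$ exceeds a constant depending on $\lambda$, since otherwise exhaustive search implements Theorem 1 in polynomial time. (For these bounded $d$ the time exponent is a constant depending on $\lambda$.)

The goal is to build a set $B$ to which Lemma 2 applies. We delete one node from each observed set and reweight the sets so that the remainders look random to order $k$. A sieve shows that such remainders often contain no parent. Whenever that happens, the deleted node was a parent.

**Lemma 3.** *There are $\gamma,\varepsilon\in(0,1)$ such that the following holds for large $d$. Let $|R|\le d$, and let $Y$ be a random set with*
$$\big|\mathbb E\,e_\ell\big((\mathbf 1_Y(v)-q)_{v\in R}\big)\big|\le\varepsilon\qquad(1\le\ell\le k).$$
*Then $\mathbb P(Y\cap R=\emptyset)\ge\gamma$.*

*Proof.* Take $Q\in\mathcal Q_k$ of negative mean and set $\theta=Q/Q(0)$. Then $\theta(s)\le\mathbf 1\{s=0\}$ on the nonnegative integers, and $3\gamma:=\mathbb E\theta(Z_\lambda)>0$. With $r=|R|$, define for $y\in\{0,1\}^R$
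$$f(y)=\mathbb E\,\theta\Big(Z_{\lambda-rq}+\sum_vy_v\Big)\le\mathbf 1\{y=0\}.$$
This function is symmetric of degree at most $k$, so $f(y)=\sum_{\ell\le\min(k,r)}c_\ell\,e_\ell(y-q)$.

The coefficient $c_\ell$ is the mean of the $\ell$th forward difference of $\theta$ at $Z_{\lambda-rq}+\mathrm{Bin}(r-\ell,q)$. Hence $c_\ell=O(1)$. The first $k$ moments of $\mathrm{Bin}(r,q)$ and $Z_{rq}$ differ by $O(q)$, so $c_0\ge2\gamma$ for large $d$. Taking expectations gives $\mathbb P(Y\cap R=\emptyset)\ge2\gamma-O(\varepsilon)$, which is at least $\gamma$ for small $\varepsilon$. ∎

Since $R$ is unknown, we enforce the hypothesis of Lemma 3 over a relaxation of all sets of size at most $d$. Let $\mathcal K$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2k$ in $h=(h_v)_{v\in U}$ that satisfy the following.

- **(K1)** $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}F^2\ge0$ when $\deg F\le k$.
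- **(K2)** $\tilde{\mathbb E}\big[(d-\sum_v h_v^2)F^2\big]\ge0$ when $\deg F\le k-1$.
- **(K3)** Every monomial has value in $[0,1]$, and $\tilde{\mathbb E}(\sum_vh_v)^a\le d^a$ for $a\le2k$.

This is a bounded semidefinite feasible region of size $n^{O(k)}$. It contains evaluation at $\mathbf 1_R$ whenever $|R|\le d$. On polynomials of degree at most $k$,
$$\|F\|_{\mathcal K}=\max_{\tilde{\mathbb E}\in\mathcal K}(\tilde{\mathbb E}F^2)^{1/2}$$
is a seminorm, and $|\tilde{\mathbb E}FF'|\le\|F\|_{\mathcal K}\|F'\|_{\mathcal K}$ by (K1).

**The estimator.** Put $\eta=\varepsilon/(2k+2)$, $r_0=\lfloor\eta/q\rfloor$ and $L=\lceil8\lambda/(\gamma\eta)\rceil$. Since $d$ is large, $r_0\ge\eta d/(2\lambda)$. Split the cascades into $L+1$ consecutive equal batches. Start with $B=\emptyset$, and process each of the first $L$ batches as follows.

1. Introduce a weight $w(S,i)\ge0$ for each observed set $S$ of the batch that is disjoint from $B$, and each $i\in S$. Require
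$$\sum_{S,i}w(S,i)=1,\qquad z_i:=\sum_Sw(S,i)\le2/r_0\ \text{ for all }i.$$
If this is infeasible, skip the batch.
2. Define
$$\Phi_\ell^w(h)=\sum_{S,i}w(S,i)\,e_\ell\Big(\big(h_v(\mathbf 1_{S\setminus\{i\}}(v)-q)\big)_{v\in U\setminus B}\Big).$$
Minimize $\operatorname{disc}(w)=\max_{1\le\ell\le k}\max_{\tilde{\mathbb E}\in\mathcal K}|\tilde{\mathbb E}\Phi^w_\ell|$ to additive accuracy $\varepsilon/2$.
3. Add to $B$ every node with $z_i\ge\gamma/(2d)$.

Finally, run Finish$(B)$ on the last batch.

The function $\operatorname{disc}$ is convex and can be evaluated by semidefinite programming. The ellipsoid method [9] therefore performs step 2 in the stated time. The analysis uses the following lemma, proved in Section III-D.

**Lemma 4.** *Let $\xi_1,\dots,\xi_N$ be independent vectors indexed by a subset of $U$, with independent coordinates distributed as $\mathrm{Bernoulli}(q)-q$. Put $F_\ell(h)=N^{-1}\sum_ue_\ell(h\circ\xi_u)$. There are constants $c_1\ge2$ and $C$ such that, if $\Lambda\ge C\log n$ and $N=\lceil d_*^k\Lambda^{c_1}\rceil$, then*
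$$\mathbb P\big(\|F_\ell\|_{\mathcal K}>\eta\big)\le e^{-\Lambda}\qquad(1\le\ell\le k).$$

*Proof of Theorem 3.* Take $\Lambda=C\log(n/\delta)$, and take $N$ as in Lemma 4. Each round adds at most $2d/\gamma$ nodes, so $|B|=O(d)$ throughout. Condition on the earlier batches, and suppose that $R=P\setminus B$ has at least $r_0$ elements.

(i) *Good weights exist.* Fix $I\subseteq R$ of size $r_0$. Call a cascade *good* if it is regular, has no seed in $B$, and has exactly one seed $i_u$ in $I$. This has probability
$$p\,r_0q\,(1-q)^{|B|+r_0}\ge cp.$$
So the batch contains $N$ good cascades, except with probability $e^{-\Lambda}$. Put weight $1/N$ on $(X_u,i_u)$ for the first $N$ of them.

The nodes $i_u$ are independent and uniform on $I$, and $N\ge d\Lambda^2$ because $d_*^3\ge d$. Hence the bounds $z_i\le2/r_0$ all hold, except with probability $e^{-\Lambda}$.

The sets $X_u\setminus\{i_u\}$ avoid $I$, and they are independent $q$-random sets on $U\setminus(B\cup I)$. Form the polynomials $F_\ell$ on those coordinates, with $F_0=1$. Then
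$$\Phi_\ell^w=\sum_{a=0}^\ell(-q)^ae_a(h_I)\,F_{\ell-a}.$$
By (K3), $\|q^ae_a(h_I)\|_{\mathcal K}\le(qr_0)^a\le\eta^a$. Lemma 4 now gives $\operatorname{disc}(w)\le(k+1)\eta=\varepsilon/2$, except with probability $ke^{-\Lambda}$. So the computed weights satisfy $\operatorname{disc}(w)\le\varepsilon$.

(ii) *Any such weights reveal parents.* Draw $(S,i)$ from the computed $w$, and put $Y=S\setminus\{i\}$. Evaluation at $\mathbf 1_R$ belongs to $\mathcal K$, so Lemma 3 gives $\mathbb P(Y\cap R=\emptyset)\ge\gamma$. But $S$ meets $P$ and avoids $B$, so it meets $R$. Thus $Y\cap R=\emptyset$ forces $i\in R$, and
$$\sum_{i\in R}z_i\ge\gamma.$$
Members of $R$ with $z_i<\gamma/(2d)$ contribute at most $\gamma/2$ to this sum. Since $z_i\le2/r_0$, step 3 adds at least $\gamma r_0/4\ge d/L$ new parents to $B$.

(iii) *Conclusion.* After $L$ rounds we have $|P\setminus B|<r_0$, except with probability $L(k+2)e^{-\Lambda}\le\delta/(2n)$. Then $q|P\setminus B|\le1/2$, and Lemma 2 returns $P$. A union bound over $j$ completes the proof. ∎

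### D. Proof of Lemma 4

*1) Sparse graphs, $d\le\sqrt n$:* Each coefficient of $F_\ell$ is an average of $N$ independent centered variables, bounded by 1 and of variance at most $q^\ell$. By Bernstein's inequality, all coefficients are at most $\eta d^{-\ell}$ in absolute value, except with probability $2n^\ell\exp(-cNd^{-\ell})\le e^{-\Lambda}$. On that event (K3) gives
$$\tilde{\mathbb E}F_\ell^2\le\eta^2d^{-2\ell}\,\tilde{\mathbb E}\Big(\sum_vh_v\Big)^{2\ell}\le\eta^2.$$

*2) Dense graphs, $d>\sqrt n$:* Now $N\ge n^{k/2}$, and we may assume $\Lambda\ge\log N$. Write $A\lesssim A'$ for $A\le C\Lambda^{C}A'$, with constants that do not depend on $c_1$. We show that
$$\big|\,\|F_\ell\|_{\mathcal K}\,\big|_\Lambda\lesssim(n^{k/2}/N)^{1/2}.\tag{1}$$
For large enough $c_1$ and $C$, the lemma then follows from Markov's inequality.

We use the matrix moment inequalities of [10, Theorem A.1], with the usual symmetrization and dilation. Let $Z_u$ be independent matrices of dimensions at most $n^k$, and let $\Lambda\ge2\log(2n^k)$. Then
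$$\Big|\,\big\|\textstyle\sum_uZ_u\big\|\,\Big|_\Lambda\le C\Lambda\Big(\sigma+\big|\max_u\|Z_u\|\,\big|_\Lambda\Big)\tag{2}$$
in each of two cases:

- the $Z_u$ are centered and $\sigma^2=\max\big(\|\sum\mathbb EZ_uZ_u^\top\|,\|\sum\mathbb EZ_u^\top Z_u\|\big)$;
- the $Z_u$ are positive semidefinite and $\sigma=\|\sum\mathbb EZ_u\|$.

Since $\Lambda\ge\log N$, moving the maximum outside the moment costs only a factor $e$.

Put $y=h/\sqrt d$ and $\bar\xi_u=\xi_u/\sqrt q$, so that $e_\ell(h\circ\xi_u)=\lambda^{\ell/2}e_\ell(y\circ\bar\xi_u)$. By (K1) and (K2), for $a\le k$ the matrix $\tilde{\mathbb E}\,y^{\otimes a}(y^{\otimes a})^\top$ is positive semidefinite with trace at most 1. Hence
$$\tilde{\mathbb E}\,(y^{\otimes a})^\top My^{\otimes a}\le\|M\|.\tag{3}$$
Binomial moment bounds and $1/q\le n$ give $\big|\,\|\bar\xi_u\|^2\big|_a\le C(n+a/q)\le Can$. So a product of $b=O(1)$ such norms has $\Lambda$th moment norm $\lesssim n^{b/2}$.

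Color the coordinates independently and uniformly with $\ell$ colors. The polynomial $e_\ell(x)$ equals $\ell^\ell/\ell!$ times the expected product of the $\ell$ color-class sums of $x$. By the triangle inequality, it suffices to fix a coloring and bound
$$\Psi(y)=\sum_u\prod_{i=1}^\ell\langle\bar\xi_u^{(i)},y\rangle,$$
where $\bar\xi_u^{(i)}$ is the restriction of $\bar\xi_u$ to color $i$. These restrictions are independent and centered, with diagonal covariance at most the identity. We must show that $\|\Psi\|_{\mathcal K}\lesssim(Nn^{k/2})^{1/2}$. Here and below, bounds on random quantities are in $|\cdot|_\Lambda$.

For $\ell=1$, (2) and (3) give $\|\Psi\|_{\mathcal K}\le\|\sum_u\bar\xi_u\|\lesssim\sqrt{Nn}$, which suffices.

For $\ell\ge2$, put $\kappa=\lfloor\ell/2\rfloor$ and $Y=y^{\otimes\kappa}$. Let $b_u$ be the tensor product of the first $\kappa$ restrictions, and $c_u$ that of the next $\kappa$. Both have covariance at most the identity and mean squared norm at most $n^\kappa$.

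(i) *Even $\ell$.* Here $\Psi=Y^\top AY$ with $A=\sum_ub_uc_u^\top$. Apply (3) to $A\otimes A$ and (2) to $A$. This gives
$$\|\Psi\|_{\mathcal K}\le\|A\|\lesssim\sqrt{Nn^\kappa}+n^\kappa\lesssim(Nn^{\ell/2})^{1/2}.$$

(ii) *Odd $\ell\ge3$.* Let $a_u$ be the last restriction. Then $\Psi=\langle y,W\rangle$ with $W=\sum_ua_u\langle b_u,Y\rangle\langle c_u,Y\rangle$. By Lagrange's identity, $\|y\|^2\|W\|^2-\Psi^2$ is a sum of squares. So (K1), (K2) and (3) give
$$\tilde{\mathbb E}\Psi^2\le\tilde{\mathbb E}\|W\|^2\le\|M_0\|+\|M_1\|,$$
where
$$M_0=\sum_u\|a_u\|^2(b_u\otimes c_u)(b_u\otimes c_u)^\top,\qquad M_1=\sum_{u\ne u'}\langle a_u,a_{u'}\rangle\,(b_uc_u^\top)\otimes(b_{u'}c_{u'}^\top).$$
The semidefinite case of (2) gives $\|M_0\|\lesssim Nn+n^\ell\lesssim Nn^{\ell/2}$.

The matrix $M_1$ is four times the average, over all $J\subseteq\{1,\dots,N\}$, of
$$M_J=\sum_{u\in J}(b_uc_u^\top)\otimes A(a_u),\qquad A(x)=\sum_{u'\notin J}\langle x,a_{u'}\rangle b_{u'}c_{u'}^\top=\sum_vx_vA_v.$$
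Fix $J$ and condition on the vectors outside $J$. The summands of $M_J$ are then independent and centered, with
$$\sigma^2\le Nn^\kappa\max\Big(\big\|\textstyle\sum_vA_vA_v^\top\big\|,\ \big\|\sum_vA_v^\top A_v\big\|\Big).$$
By (2),
$$\big\|\textstyle\sum_vA_vA_v^\top\big\|^{1/2}=\big\|\sum_{u'\notin J}b_{u'}(a_{u'}\otimes c_{u'})^\top\big\|\lesssim\sqrt{Nn^{\kappa+1}}+n^{\ell/2}\lesssim\sqrt{Nn^{\kappa+1}}.$$
The other term is symmetric, so $\sigma\lesssim Nn^{\ell/2}$.

For fixed $x$, (2) also gives $\|A(x)\|\lesssim\|x\|(\sqrt{Nn^\kappa}+n^{\ell/2})\lesssim\|x\|N$. The vectors $a_u,b_u,c_u$ with $u\in J$ are independent of $A(\cdot)$, so each summand of $M_J$ has norm $\lesssim Nn^{\ell/2}$.

Apply (2) conditionally and then take the moment over the remaining vectors. We obtain $\|M_J\|\lesssim Nn^{\ell/2}$, and the same bound follows for $M_1$. This proves (1). ∎

## IV. Lower Bounds

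In this section and Section VI we assume
$$k\ge3,\qquad v_{k-2}<\lambda<v_k,\qquad d_0\le d\le n/\log^2n,\qquad p\le p_0,\tag{4}$$
where $d_0$ is large and $p_0>0$ is small, both depending only on $\lambda$. Put $n'=n-1$.

### A. Hard Instances

The graph is a star directed into $j$ from a uniformly random $d$-set $P\subseteq U$. All other nodes are isolated. Suppose that $j$ is not a seed, that there are $s$ seeds, and that $r$ of them lie in $P$. Then $j$ is infected with a probability $g_s(r)$, which we now construct.

Let $\varphi(r)=\big(\binom r\ell\big)_{0\le\ell<k}$. By Lemma 1, $\lambda>v_{k-1}$, so every nonzero linear functional that is nonnegative on $\varphi(1),\varphi(2),\dots$ is positive at $\mathbb E\varphi(Z_\lambda)$. Hence $\mathbb E\varphi(Z_\lambda)$ is interior to the convex cone generated by these vectors. Enclosing it in a simplex inside the cone gives a constant $r_1$ and a neighborhood $\mathcal N$ of $\mathbb E\varphi(Z_\lambda)$ whose points all have the form
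$$\sum_{r=1}^{r_1}\alpha_r\varphi(r),\qquad0\le\alpha_r\le C.\tag{5}$$

Call $s$ *typical* if $|s-qn'|\le c_2qn'$, for a small constant $c_2$. Since $qn'\ge c\log^2n$, the number of seeds is atypical with probability at most $2e^{-c\log^2n}$.

Given $s$, the number of seeded parents has a hypergeometric law $\pi_s$. Its $\ell$th binomial moment is $\binom d\ell\binom s\ell/\binom{n'}\ell$. For small $c_2$ and large $d_0$, every typical $s$ therefore has three properties:

- $\mathbb E_{\pi_s}\varphi$ is as close to $\mathbb E\varphi(Z_\lambda)$ as we wish;
- the first $k$ moments of $\pi_s$ are $O(1)$;
- $\pi_s(r)\ge c$ for $r\le r_1$, by convergence to the Poisson law.

Let $g^0(r)=1-(1-p)^r$ be the ordinary SIR rule, and put $\rho=K_0p$ for a large constant $K_0$. Since $g^0(r)\le pr$, the vector $\mathbb E_{\pi_s}[(1-g^0/\rho)\varphi]$ lies in $\mathcal N$. Write it in the form (5), and set
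$$g_s(r)=g^0(r)+\rho\,\alpha_r/\pi_s(r)\qquad(1\le r\le r_1).$$
For all other $r$, and for atypical $s$, set $g_s(r)=g^0(r)$. By construction, every typical $s$ satisfies
$$\mathbb E_{\pi_s}\big[(g_s-\rho)\varphi\big]=0.\tag{6}$$

For $p\le p_0$ we have $\rho\le1/2$ and $g_s(r)=1-(1-p_{s,r})^r$ with $p\le p_{s,r}\le Cp\le1$. Each cascade is thus an ordinary SIR cascade whose transmission probability lies in $[p,Cp]$ and depends on its seeds. In particular, the mechanism is admissible.

Let $\mu_P$ be the law of one such cascade. Let $\mu_0$ be the reference law in which a non-seed $j$ is infected at time 1 with probability $\rho$, whatever the other seeds are.

### B. Correlation between Instances

Put $\mathcal L_P=d\mu_P/d\mu_0$ and $\chi(P,P')=\mathbb E_{\mu_0}[(\mathcal L_P-1)(\mathcal L_{P'}-1)]$.

**Lemma 5.** *Assume (4), and let $P,P'$ be independent uniform $d$-sets. There is a constant $c>0$ such that, for every integer $D$ with $2\le D\le c\,d_*^{1/3}$,*
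$$|\chi(P,P')|_D\le\frac1{m_D},\qquad\text{where }m_D=\frac{c\,d_*^k}{p\,D^{3k}}.$$

*Proof.* For $X\subseteq U$, put $H_P(X)=g_{|X|}(|X\cap P|)-\rho$. Direct calculation gives
$$\chi(P,P')=\frac{1-q}{\rho(1-\rho)}\,\mathbb E_X[H_P(X)H_{P'}(X)].$$
Since $|H_P|\le Cpn$, atypical sizes contribute $O(pn^{-k})$ to $\chi$.

(i) *Decomposition.* Fix a typical $s$, and take $X$ uniform among the $s$-sets. Then $\mathbb EH_P^2\le Cp^2$. For a sequence $\tau$ of $\ell$ disjoint ordered pairs $(a_i,b_i)$ in $U$, let
$$f_\tau(X)=\prod_{i=1}^\ell\big(\mathbf 1_X(a_i)-\mathbf 1_X(b_i)\big).$$
For $s\le n'/2$, the functions on $s$-sets decompose orthogonally into spaces $\mathcal W_0,\dots,\mathcal W_s$. Each $\mathcal W_\ell$ is irreducible under permutations of $U$ and is spanned by the $f_\tau$ of length $\ell$ [11].

Given $r=|X\cap P|$, the conditional mean of a degree-$\ell$ monomial in $\mathbf 1_X$ is a polynomial in $r$ of degree at most $\ell$. By (6), $H_P$ is therefore orthogonal to $\mathcal W_\ell$ for every $\ell<k$.

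By Schur's lemma, the projection onto $\mathcal W_\ell$ is a positive multiple of $\mathbb E_\tau[f_\tau\otimes f_\tau]$. Moreover, $\langle H_P,f_\tau\rangle$ is a constant multiple of $f_\tau(P)$. Indeed, if $P$ fails to split some pair, swapping that pair fixes $H_P$ and negates $f_\tau$. All remaining choices of $(P,\tau)$ are equivalent under permutations, up to the sign $f_\tau(P)$.

Averaging over $s$ now gives
$$\chi=\sum_{\ell=k}^dw_\ell\,\omega_\ell+O(pn^{-k}),\qquad w_\ell\ge0,\quad\sum_\ell w_\ell\le Cp,\tag{7}$$
where
$$\omega_\ell(P,P')=\beta_\ell^{-1}\,\mathbb E_\tau[f_\tau(P)f_\tau(P')]$$
and $\beta_\ell$ is the probability that $P$ splits $\ell$ given disjoint pairs. By Cauchy–Schwarz, $|\omega_\ell|\le1$. Counting gives $\beta_\ell\le(2d/n')^\ell$ for all $\ell$, and $\beta_\ell\ge(d/(2n'))^\ell$ for $\ell\le d/2$.

(ii) *Reduction to random signs.* Fix a matching of $\nu=\lfloor n'/2\rfloor$ pairs $(a_i,b_i)$, and put
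$$\zeta_i=\big(\mathbf 1_P(a_i)-\mathbf 1_P(b_i)\big)\big(\mathbf 1_{P'}(a_i)-\mathbf 1_{P'}(b_i)\big).$$
A uniform $\tau$ can be drawn by first choosing a uniform matching and then choosing $\ell$ of its pairs. By the triangle inequality and symmetry, for every $a\ge1$,
$$|\omega_\ell|_a\le\frac{|e_\ell(\zeta)|_a}{\binom\nu\ell\beta_\ell}.\tag{8}$$
Given the support of $\zeta$, its nonzero entries are independent uniform signs. The support size $T$ satisfies $\mathbb E\binom Ti=\binom\nu i\beta_i^2$. Hence $\mathbb E2^T\le e^{2d^2/n'}$, and so $|T|_a\le C(d^2/n+a)$.

(iii) *The range $k\le\ell\le Dk$.* Bonami's inequality [12] states that $|F|_D\le(D-1)^{\ell/2}|F|_2$ for a polynomial $F$ of degree $\ell$ in independent signs. Applied conditionally on the support, it gives
$$|e_\ell(\zeta)|_D\le\big(D\,|T|_{D\ell/2}\big)^{\ell/2}\le\big(CD^{3/2}d/d_*\big)^\ell.$$
Here $\ell\le d/2$, so the denominator of (8) is at least $(d/(6\ell))^\ell$. Therefore
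$$|\omega_\ell|_D\le(CD^3/d_*)^\ell\le(CD^3/d_*)^k.$$

(iv) *The range $Dk<\ell\le d$.* We have $\mathbb Ee_\ell(\zeta)^2=\binom\nu\ell\beta_\ell^2$. By (8) with $a=2$, and since $d\le\nu/2$,
$$\mathbb E|\omega_\ell|^D\le\mathbb E\omega_\ell^2\le\binom\nu\ell^{-1}\le(Dk/\nu)^{Dk}.$$
Again $|\omega_\ell|_D\le(CD^3/d_*)^k$. Substituting into (7) proves the lemma. ∎

### C. Low-Degree Tests

Under $\mathbb P_1$, draw $P$ uniformly and then draw $m$ cascades from $\mu_P$. Under $\mathbb P_0$, draw $m$ cascades from $\mu_0$.

Any estimator that recovers $P$ yields a test between these hypotheses, using $O(1/p)$ further cascades. The test accepts if the output has size at most $d$ and meets all the new observed sets. Under $\mu_0$, each new cascade refutes such an output with probability at least $\rho(1-q)^{d+1}\ge cp$.

**Theorem 4.** *Assume (4), and let $D$ and $m_D$ be as in Lemma 5. Let $f$ be a sum of functions that each depend on at most $D$ cascades, for example any polynomial of degree at most $D$ in the indicators $\mathbf 1\{t_i^u=t\}$. If $m\le m_D$, then*
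$$(\mathbb E_1f-\mathbb E_0f)^2\le\frac{2m}{m_D}\operatorname{Var}_0f.$$

*Proof.* The likelihood ratio is
$$\mathbb E_P\prod_{u=1}^m\mathcal L_P(\mathbf t^u)=\sum_{A\subseteq\{1,\dots,m\}}\mathbb E_P\prod_{u\in A}\big(\mathcal L_P(\mathbf t^u)-1\big).$$
Under $\mathbb P_0$ the terms are mutually orthogonal, and those with $|A|>D$ are orthogonal to $f$. By Lemma 5, the terms with $1\le|A|\le D$ have total squared norm
$$\sum_{a=1}^D\binom ma\,\mathbb E\chi^a\le e^{m/m_D}-1\le2m/m_D.$$
Cauchy–Schwarz completes the proof. ∎

For $d\ge n^{\Omega(1)}$ and polylogarithmic $D$, the quantity $m_D$ equals the bound of Theorem 3 up to logarithmic factors. With $o(m_D)$ cascades, no such $f$ separates the two hypotheses by even a constant fraction of a standard deviation.

## V. Performance Comparison Discussion

(i) **Parametric estimators.** The guarantee of Netrapalli and Sanghavi [2] requires fixed edge probabilities and correlation decay. That of Pouget-Abadie and Horel [3] requires a parametric model and a restricted eigenvalue condition. Zhang, Chen, Sun and Zhang [4, Theorem 2] avoid correlation decay, and at $q=\lambda/d$ their bound is $O(d^3\log(n/\delta)/p^2)$.

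Even in the ordinary SIR model, Theorem 2 improves this last bound by a factor $d^2/p$ when $\lambda<1$. For $1\le\lambda<2$, Theorem 3 replaces it by $\tilde O(\min(d^3,n^{3/2})/p)$. Our computational lower bounds do not apply when the edge probabilities are known to be fixed. They measure the cost of allowing those probabilities to vary, even within a constant factor.

(ii) **Minimum hitting sets.** Theorem 1 applies to the instances of Section IV, so $O(d\log n/p)$ cascades determine them. The gap above load 1 is therefore computational. For example, at $\lambda=3/2$ and $d=\sqrt n$, exhaustive search needs about $\sqrt n/p$ cascades. Theorems 3 and 4 both give about $n^{3/2}/p$.

## VI. Edit Distance Based Graph Estimator

Li, Shen and Chen [1] suggest tolerating a given edit distance in order to save cascades. For statistical query estimators, this does not close the gap.

Such an estimator accesses the cascade distribution only through an oracle $\mathrm{VSTAT}(M)$ [13], which models $M$ samples. It submits a $[0,1]$-valued function $\psi$ of one cascade. If $\psi$ has mean $a$, the oracle may return any number within $\max\big(1/M,\sqrt{a(1-a)/M}\big)$ of $a$.

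**Theorem 5.** *Assume (4), let $D$ be as in Lemma 5, and let $M\le m_D/8$. For the random star of Section IV-A, there is a valid $\mathrm{VSTAT}(M)$ oracle with the following property. Any estimator making $Q$ queries comes within edit distance $d/2$ of the true graph with probability at most $Q\,2^{1-D}+4d/(n-1)$.*

*Proof.* The oracle answers $a_0=\mathbb E_{\mu_0}\psi$ whenever this is valid, and otherwise answers $a_P=\mathbb E_{\mu_P}\psi$. If $a_0$ is invalid for $P$, then
$$\operatorname{Var}_{\mu_0}\psi\le a_0(1-a_0)\le a_P(1-a_P)+|a_P-a_0|<2M(a_P-a_0)^2.$$
This variance is positive, because $a_P\ne a_0$ and $\mu_P\ll\mu_0$.

Let $\mathcal A$ be the set of such $P$ with $a_P>a_0$, and suppose it has probability $\alpha>0$. Average the identity $a_P-a_0=\mathbb E_{\mu_0}[(\psi-a_0)(\mathcal L_P-1)]$ over $\mathcal A$. Cauchy–Schwarz, Hölder's inequality and Lemma 5 give
$$\frac1{2M}\le\mathbb E\big[\chi(P,P')\mid P,P'\in\mathcal A\big]\le\frac{\alpha^{-2/D}}{m_D}.$$
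So $\alpha\le2^{-D}$. The same bound holds for $a_P<a_0$.

Fix the estimator's randomness, and let $H$ be the parent set of $j$ that it outputs when every answer is $a_0$. It outputs $H$ for all but a fraction $Q2^{1-D}$ of the sets $P$. If $|H\triangle P|\le d/2$, then $|H|\le2d$ and $|H\cap P|\ge d/2$. By Markov's inequality, this has probability at most $4d/(n-1)$. ∎

For $d\ge n^{\Omega(1)}$, take $D=\lceil\log^2n\rceil$. Polynomially many queries then require $M=\tilde\Omega(d_*^k/p)$.

## VII. Related Work

Yang, Draper and Nowak [6] used minimum hitting sets to find hidden interferers in wireless networks. They computed them by enumeration, which is polynomial only for bounded degree. Li, Shen and Chen [1] brought the method to epidemics, and Theorem 1 is a routine sharpening of this line of analysis. Amburg, Kleinberg and Benson [14] study planted hitting sets in hypergraphs with small edges. Linear relaxations are a standard group testing decoder [15], and low-degree thresholds for noiseless group testing appear in [16]. Admissible mechanisms follow the semirandom viewpoint of Feige and Kilian [17].

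The constants $v_k$ come from Selberg [7]. Brady [8] studied them further and computed the value of $v_5$ quoted above, which our proofs do not use. Lemma 3 is a lower bound sieve, closely related to approximate inclusion–exclusion [18].

The exponent $k/2$, and its link to limited independence, are known for planted and random constraint satisfaction [19], [20]. Our treatment of odd degrees in Lemma 4 follows the Cauchy–Schwarz and decoupling method of Ge and Ma [21]. Reweighting data until it looks random is a standard device in learning from untrusted samples [22]. The lower bounds use moment matching [23], the statistical query framework [13], and the samplewise low-degree calculation of [24]. A related exponent governs Gaussian single-index models [25].

The ingredients that we add are the deletion program, which turns a sieve into exact recovery under an arbitrary admissible mechanism, and the matching analysis from sparse to dense graphs. In particular, the dense lower bound depends on matching moments separately for each number of seeds.

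## VIII. Conclusions and Future Work

With independent seeds and fixed load, model-free recovery in polynomial time attains the minimum hitting set's sample bound below load 1. At larger loads it is possible with $\tilde O(\min(d,\sqrt n)^k/p)$ cascades. Under (4) and for $d\ge n^{\Omega(1)}$, neither low-degree tests nor statistical query estimators improve on this by more than logarithmic factors.

We have not proved matching lower bounds at the points $\lambda=v_k$ or for large $p$, where the absence of an infection becomes more informative. It also remains open whether the lower bounds extend to all polynomial-time algorithms under a standard hardness assumption. Finally, the constants in Theorem 3 are large, and a practical version of the estimator would be valuable.
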